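# How Much Can Busy Parties Slow Down Asynchronous Vertical Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous vertical federated learning (VFL) methods such as AsySQN let every party keep updating while the others are silent. We ask how much this extra work can harm convergence. Consider $q$ parties, a smooth strongly convex objective with condition number $\kappa$, and a normalized learning rate $h$. Suppose that every party updates at least once in any $\eta$ iterations. For fixed $q$ and large $\kappa$, we prove that the worst-case number of epochs needed to halve the error is

$$\kappa\big(1/h+(h\eta)^{\alpha}\big),$$

up to a squared logarithm. The exponent obeys an explicit recursion and equals $0,0,\frac13,\frac37,\frac7{13},\frac{65}{107},\dots$ for $q=2,3,4,5,6,7,\dots$. The standard analysis gives exponent $1$. Extra work is therefore harmless with at most three parties, and can cause a polynomial slowdown with four or more. We also show that the slowdown requires irregular timing: parties with steady speeds never cause it, however unequal those speeds are.

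## 1 Introduction

In VFL, several organizations hold different features of the same samples, and each trains its own block of a joint model. Their computing power can differ widely. AsySQN [1] and the earlier methods of [2] respond by removing synchronization, so that a party starts a new update as soon as it finishes the last one. AsySQN also multiplies each local gradient by a locally built positive definite matrix.

Progress in these methods is measured in *epochs*, which are stretches of iterations in which every party updates. The number $q$ of parties is usually small. The length $\eta$ of an epoch can be very large, and it grows precisely when the available parties are kept busy.

Existing guarantees deteriorate with $\eta$. The theorems of [1], which cover stochastic gradients, need a learning rate $O(\eta^{-3/2})$. Related schedules appear in partially asynchronous gradient methods [3] and in essentially cyclic block coordinate descent [4, 5]. There one bounds the change of the gradient during an epoch by the length of the path travelled. This loses a factor $\eta$ [4, Lemma 3.2]. In our notation it gives $O(\kappa(1/h+h\eta))$ epochs, or $O(\kappa\sqrt\eta)$ after tuning $h$. Finer upper and lower bounds are known for cyclic orders [6–8], but a cyclic epoch is long only when there are many blocks.

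For products of projections, bounded waiting times guarantee norm convergence [9], and regularity conditions yield bounds valid for every order [10]. Without such conditions, three badly ordered projections can carry a point far while barely reducing its norm [11, 12]. Our lower bound exploits a similar effect through a different construction.

These results leave open whether a fixed number of busy parties can really slow training by a power of $\eta$, and if so by which power. Our contributions are the following.

- We replace the term $h\eta$ by $(h\eta)^{\alpha}$ with an explicit $\alpha<1$, allowing stale reads and varying local matrices.
- We prove a matching lower bound for every $q$ and every $h\le1$. Tuning the learning rate then gives a sharp exponent below $1/2$.
- We give two rates that do not involve $\eta$. One holds for arbitrary schedules. The other shows that steady speeds cause no slowdown.

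## 2 Methodology

### 2.1 Problem Formulation

There are $q\ge2$ parties, and party $\ell$ owns the block $w^\ell$ of $w=(w^1,\dots,w^q)$. They minimize a function $f$ with minimum value $f^*$. We write $\nabla_\ell f$ for the $\ell$-th block of the gradient and $U_\ell$ for the embedding of that block. Norms are Euclidean.

### 2.2 The Asynchronous Framework

At iteration $t$, party $\psi(t)$ performs the update

$$w_{t+1}=w_t+\Delta_t,\qquad \Delta_t=-\gamma\,U_{\psi(t)}H_t\nabla_{\psi(t)}f(\widehat w_t).\tag{1}$$

Here $\gamma$ is the learning rate, $H_t$ is a symmetric local matrix, and $\widehat w_t$ is a possibly stale copy of the model. This is the AsySQN update with exact block gradients. As in the analysis of [1], the local matrices enter only through bounds on their spectra. Taking $H_t=I$ gives asynchronous block coordinate descent.

## 3 Convergence Analysis

### 3.1 Preliminaries

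**Assumption 1.** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We put $\kappa=L/\mu$.

**Assumption 2.** For all $t$, $\sigma_1I\preceq H_t\preceq\sigma_2I$ with $\sigma_1>0$. We put $\chi=\sigma_2/\sigma_1$ and $h=\gamma\sigma_2L$.

**Assumption 3 (bounded staleness).** The vector $w_t-\widehat w_t$ is the sum of a subset of $\Delta_{t-1},\dots,\Delta_{t-\tau}$, where $\Delta_i=0$ for $i<0$.

**Assumption 4 (bounded epochs).** Any $\eta$ consecutive iterations contain an update of every party.

**Definition 1.** Cut the iterations, from left to right, into shortest stretches in which every party updates. These are the *epochs*, and $\upsilon(t)$ is the number completed before iteration $t$.

**Definition 2.** A schedule is *steady with jitter $\vartheta\ge1$* if there are clock times $0=c_0<c_1<\cdots$ for the iterations, and numbers $p_\ell>0$, with the following property. Party $\ell$ first updates by time $\vartheta p_\ell$, and each of its updates is followed by its next one after a time in $[p_\ell,\vartheta p_\ell]$. The numbers $p_\ell$ are unrestricted.

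**Definition 3.** Let $u_0=u_1=1$ and $\beta_0=\beta_1=0$. For $p\ge2$ let

$$u_p=1+u_{p-1}-\frac{u_{p-1}}{2u_{p-2}},\qquad \beta_p=\frac{1+\beta_{p-1}+\beta_{p-2}}2.\tag{2}$$

Put $\alpha_p=1-1/u_p$.

If $u_{p-1}/u_{p-2}\in[1,\frac32]$, then (2) gives $u_p-u_{p-1}\in[\frac14,\frac12]$. By induction,

$$0\le u_p-u_{p-1}\le\tfrac12\qquad(p\ge1),\tag{3}$$

and $u_p\to\infty$. The increments therefore tend to $\frac12$, so $\alpha_p=1-(2+o(1))/p$. The sequence $\beta_p=\frac p3-\frac29\big(1-(-\frac12)^p\big)$ is nondecreasing.

### 3.2 Convergence Analyses

We say that a run *has rate $\mathcal E$* if $f(w_t)-f^*\le e^{-\upsilon(t)/\mathcal E}(f(w_0)-f^*)$ for all $t$. The constant $C_q$ depends only on $q$.

**Theorem 1.** *Under Assumptions 1–4, if $h\le1/(3\tau+1)$, then (1) has rate*

$$C_q\,\chi\kappa\Big(\frac1h+(h\eta)^{\alpha_{q-2}}\Big).$$

**Theorem 2.** *For every $q\ge2$ and $\chi>1$ there are $c,C>0$ with the following property. Let $h\in(0,1]$, let $\eta\ge q$ be an integer, and let $\kappa\ge C(1+h\eta)\log^2(2+h\eta)$. Then some function and some run of (1) satisfy Assumptions 1–4 with these parameters and $\tau=0$, and*

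$$f(w_t)-f^*\ge\tfrac12\big(f(w_0)-f^*\big)>0\quad\text{for all}\quad t\le c\,\eta\,\kappa\Big(\frac1h+\frac{(h\eta)^{\alpha_{q-2}}}{\log^2(2+h\eta)}\Big).$$

An epoch has at most $\eta$ iterations. Hence Theorem 2 matches Theorem 1, up to the logarithmic factor, in both epochs and iterations.

**Theorem 3.** *Under Assumptions 1–3, let $h\le1/(3\tau+1)$.*

1. *For every schedule, (1) has rate $C_q\,\chi\kappa\,(1/h+\kappa^{\beta_{q-2}})$.*
2. *For a steady schedule with jitter $\vartheta$, (1) has rate $C_q\,\chi\kappa\,(1/h+\vartheta)$.*

**Remark 1.** In the construction that produces $(h\eta)^{\alpha_{q-2}}$, all parties make the same number of updates up to a constant factor, but they work in bursts on many time scales. Together with Theorem 3, this identifies irregular timing as the source of the slowdown.

**Remark 2.** Theorem 2 concerns the class defined by Assumptions 1–4. Its matrices can be arbitrarily close to the identity. We do not claim it for $\chi=1$, for linear-model losses, or for the particular matrices generated by damped L-BFGS. We also do not claim that $\beta_{q-2}$ or the constants $C_q$ are sharp.

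## 4 Complexity Analyses

Here $q$ and $\chi$ are fixed, and $\alpha=\alpha_{q-2}$.

### 4.1 Epoch Complexity Analysis

Choose $h=\min\{\eta^{-\alpha/(1+\alpha)},1/(3\tau+1)\}$. By Theorem 1, relative accuracy $\epsilon$ is reached within

$$O\big(\kappa\,(\tau+\eta^{\alpha/(1+\alpha)})\log(1/\epsilon)\big)$$

epochs. By Theorem 2, no $h\le1$ gives a smaller power of $\eta$ for large $\kappa$. The table lists the exponents of $\eta$ for $\tau=0$.

| $q$ | 2, 3 | 4 | 5 | 6 | 7 | Standard analysis |
|---|---|---|---|---|---|---|
| Constant $h$ | 0 | 1/3 | 3/7 | 7/13 | 65/107 | 1 |
| Best $h$ | 0 | 1/4 | 3/10 | 7/20 | 65/172 | 1/2 |

### 4.2 Communication Complexity Analysis

Every update in AsySQN uses one round of aggregation. With $\tau=0$, large $\kappa$ and the best $h$, halving the error therefore takes $\kappa\eta^{1+\alpha/(1+\alpha)}$ rounds in the worst case, up to a squared logarithm.

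Suppose instead that each party skips all but its first update in every epoch. The epoch boundaries do not change, and Theorem 1 with $h=1$ gives $O(\kappa)$ epochs and $O(\kappa)$ rounds. For $q\ge4$, skipping work thus improves even the worst-case number of epochs by a power of $\eta$.

## 5 Conclusion

We determined the exponent with which long epochs can slow the AsySQN iteration, for every number of parties. It is zero for up to three parties, equals $1/3$ for four parties at a constant learning rate, and tends to $1$ as parties are added. With steady speeds there is no slowdown. The sharp dependence on $\eta$ for quadratic objectives is not settled here.

## Appendix A: Proof of Theorem 1

Rescale so that $L=1$. The symbol $\lesssim$ hides constants depending only on $q$. Put $g_t=\nabla f(w_t)$ and

$$\delta_t=h\|g_t^{\psi(t)}\|^2+\|\Delta_t\|^2/h.$$

A *window* is a set $I=\{a,\dots,b-1\}$ of iterations, and its *points* are $a,\dots,b$. Let $n_\ell(I)$ count the updates of party $\ell$ in $I$. Call $\ell$ *busy* in $I$ if $hn_\ell(I)\ge1$. Define

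$$D(I)=\sum_{t\in I}\delta_t,\qquad \Omega(I)=\max_{a\le t,t'\le b}\|g_t-g_{t'}\|,\qquad T(I)=\max\{1,h|I|\}.$$

If $I$ is cut into windows $I_1,\dots,I_k$, then

$$\Omega(I)^2\le k\sum_i\Omega(I_i)^2,\qquad\text{and}\qquad\Omega(\{t\})^2\le\delta_t.\tag{4}$$

For a point $m$ of $I$, comparing $g_m^\ell$ with the block gradient at each update of $\ell$ gives

$$hn_\ell\|g_m^\ell\|^2\le2D+2hn_\ell\,\Omega^2.\tag{5}$$

We first bound $\Omega$ through the gradient at a single point.

**Lemma 1.** *Let $\mathcal P$ contain all parties busy in $I$, and let $m$ be a point of $I$. Then*

$$\Omega^2\lesssim D+\sum_{\ell\in\mathcal P}\sqrt{hn_\ell D}\,\|g_m^\ell\|\qquad\text{and}\qquad\Omega^2\lesssim D+\kappa\sum_{\ell\in\mathcal P}\|g_m^\ell\|^2.$$

*Proof.* For a point $t$ put $B_t=f(w_t)-f(w_m)-\langle g_m,w_t-w_m\rangle$. Smooth convexity gives $B_t\ge\frac12\|g_t-g_m\|^2$, so $\Omega^2\le8\max_tB_t$. Smoothness gives $|f(w_{i+1})-f(w_i)|\le\delta_i$. Together with Cauchy–Schwarz, this yields

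$$B_t\le D+\sum_\ell\|g_m^\ell\|\,\|w_t^\ell-w_m^\ell\|,\qquad\|w_t^\ell-w_m^\ell\|^2\le hn_\ell D.$$

By (5), a party that is not busy contributes at most $\sqrt2(D+\Omega\sqrt D)$ to the sum. Absorbing the terms $\Omega\sqrt D$ by Young's inequality proves the first bound.

Strong convexity gives $\|w_t-w_m\|^2\le2\kappa B_t$. The parties in $\mathcal P$ therefore contribute at most $B_t/2+\kappa\sum_{\ell\in\mathcal P}\|g_m^\ell\|^2$, and the second bound follows in the same way. ∎

Call a window $J$ *complete* for $\mathcal P$ if its set of busy parties is $\mathcal P$, and deleting its last iteration destroys this property.

**Lemma 2.** *Let $J$ be complete for $\mathcal P$, with $|\mathcal P|=p\ge2$. Let $\Theta\ge1$, and suppose that $\Omega^2\lesssim\Theta D$ on all subwindows of $J$ with at most $p-2$ busy parties. Then some point $m$ of $J$ satisfies $\|g_m^\ell\|^2\lesssim\Theta D(J)$ for all $\ell\in\mathcal P$.*

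*Proof.* Let $\ell_0$ make the last update in $J$. Cut $J$ from left to right into shortest windows in which all of $\mathcal P\setminus\{\ell_0\}$ is busy, possibly leaving a remainder. There is at least one such window. After its last iteration is deleted, each piece, including the remainder, has at most $p-2$ busy parties. By (4), every piece satisfies $\Omega^2\lesssim\Theta D$. This stays true after the remainder is merged with the preceding piece.

By averaging, one of the resulting pieces $J'$ has $n_{\ell_0}(J')>0$ and

$$\frac{D(J')}{hn_{\ell_0}(J')}\le\frac{D(J)}{hn_{\ell_0}(J)}\le D(J).$$

The other parties of $\mathcal P$ are busy in $J'$. Now apply (5) in $J'$. ∎

**Lemma 3.** *If at most $p$ parties are busy in $I$, then $\Omega(I)^2\lesssim T(I)^{\alpha_p}D(I)$.*

*Proof.* For $p=0$, use Lemma 1 with $\mathcal P=\emptyset$. If exactly one party $\ell$ is busy, let $m$ be its update with the least $\delta_m$. Then $hn_\ell\|g_m^\ell\|^2\le D$, and Lemma 1 gives $\Omega^2\lesssim D$.

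We continue by induction. Since $\alpha_p$ is nondecreasing, assume that the set $\mathcal P$ of busy parties has size $p\ge2$. Put $T=T(I)$ and $T_0=T^{u_{p-1}/u_p}\in[1,T]$. By (2),

$$(T/T_0)\,T_0^{\alpha_{p-1}}=T^{\alpha_p}=T_0^{(1+\alpha_{p-2})/2}.\tag{6}$$

Cut $I$ from left to right, closing a piece as soon as it is complete for $\mathcal P$ or has $\lceil T_0/h\rceil$ iterations. Every piece $J$ has $T(J)\le2T_0$, and has at most $p-1$ busy parties once its last iteration is deleted. If $E$ pieces are complete, there are at most $E+T/T_0+1$ pieces in all.

If $E\le T/T_0$, induction and (4) give $\Omega^2\lesssim(T/T_0)T_0^{\alpha_{p-1}}D$.

Otherwise some complete piece has $D(J)\le DT_0/T$. Induction and Lemma 2 give a point with $\|g_m^\ell\|^2\lesssim T_0^{1+\alpha_{p-2}}D/T$ for all $\ell\in\mathcal P$. Since $hn_\ell(I)\le T$, Lemma 1 gives $\Omega^2\lesssim T_0^{(1+\alpha_{p-2})/2}D$.

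In both cases (6) finishes the proof. ∎

To handle staleness we use a Lyapunov function of the kind in [5]:

$$\Phi_t=f(w_t)-f^*+\sum_{j=1}^\tau(\tau+1-j)\|\Delta_{t-j}\|^2,\qquad R_t=\sum_{j=1}^\tau\|\Delta_{t-j}\|^2.$$

**Lemma 4.** *If $h\le1/(3\tau+1)$, then $R_t\le2(\Phi_t-\Phi_{t+1})$ and $\delta_t\le6\chi(\Phi_t-\Phi_{t+1})$.*

*Proof.* Let $\widehat g=\nabla_{\psi(t)}f(\widehat w_t)$ and $P_t=\gamma\,\widehat g^\top H_t\widehat g$. Then

$$h\|\widehat g\|^2\le\chi P_t,\qquad\|\Delta_t\|^2\le hP_t,\qquad\|\widehat g-g_t^{\psi(t)}\|^2\le\tau R_t.$$

Smoothness gives $f(w_{t+1})-f(w_t)\le-P_t+\frac12R_t+\frac{\tau+1}2\|\Delta_t\|^2$. The sum in $\Phi_t$ changes by $\tau\|\Delta_t\|^2-R_t$. Hence $\Phi_t-\Phi_{t+1}\ge\frac12(P_t+R_t)$. Finally,

$$\delta_t\le2\chi P_t+2h\tau R_t+P_t\le3\chi(P_t+R_t).\qquad∎$$

*Proof of Theorem 1.* Consider an epoch $\{a,\dots,b-1\}$. Let $J$ be a shortest subwindow in which every party updates. Its first and last iterations belong to two different parties, each of which updates only once in $J$. At most $q-2$ parties update in between. Lemma 3 and (4) give

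$$\Omega(J)^2\lesssim\Theta D(J),\qquad\Theta=\max\{1,h\eta\}^{\alpha_{q-2}}.\tag{7}$$

For $m\in J$, (5) then gives $\|g_m\|^2\lesssim(1/h+\Theta)D(J)$. By strong convexity and Lemma 4,

$$\Phi_b\le\Phi_m\le\tfrac\kappa2\|g_m\|^2+\tau R_m\lesssim\chi\kappa(1/h+\Theta)(\Phi_a-\Phi_b).$$

Thus $\Phi_b\le(1-1/\mathcal E)\Phi_a$ with $\mathcal E\lesssim\chi\kappa(1/h+\Theta)$. Since $\Phi$ is nonincreasing, $\Phi_0=f(w_0)-f^*$ and $\Phi_t\ge f(w_t)-f^*$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

We prescribe a trajectory with its gradients and function values, and then interpolate. We use the following theorem [13, Theorem 4]. Finitely many triples $(w_i,g_i,F_i)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if

$$B_{ij}:=F_j-F_i-\langle g_i,w_j-w_i\rangle\ge\tfrac1{2L}\|g_j-g_i\|^2\quad\text{for all }i,j.$$

Apply it with constant $L-\mu$ to the triples $(w_i,\,g_i-\mu w_i,\,F_i-\frac\mu2\|w_i\|^2)$. For $L\ge\frac12$ and $\mu\le L/2$, it follows that a function satisfying Assumption 1 fits the original triples whenever

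$$B_{ij}\ge4\|g_j-g_i\|^2+2\mu\|w_j-w_i\|^2\quad\text{for all }i,j.\tag{8}$$

The idea is that an idle party may carry a large gradient, which we call its load. If this gradient is an outward normal to the curve on which the party moves, it adds a large positive term to $B_{ij}$. That term pays for changes in the other loads. A party passes its load on before it moves. Section B.1 organizes these exchanges, and Section B.2 realizes them.

Until the final proof, let $p=q-2\ge2$.

### B.1 Plans

Time is continuous and divided into unit slots, each with one active party. A *plan* is a finite sequence of slots, together with continuous *loads* $\lambda_2(t),\dots,\lambda_q(t)\ge0$, subject to two rules.

- A party $\ell\ge3$ is active only while $\lambda_\ell=0$.
- Party 2 is active only within disjoint intervals called *tours*. A tour has constant loads and consists of three stages of $2r$ slots, with active parties $1,2,1$. Here $r\ge\lambda_2^2$ is a positive integer.

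Parties 1 and 2 will share the load $\lambda_2$.

For times $t,t'$ in either order, let $I$ be the interval between them. Let $T_\ell(I)$ be the time for which $\ell$ is active in $I$, and let $\operatorname{osc}(I)$ be the largest oscillation of a load on $I$. Put $\varphi(x)=\min\{x,x^2\}$. Define the *levels* $\Lambda_i(t)=\max_{2\le\ell\le i}\lambda_\ell(t)$ and

$$S(t,t')=\max\Big\{\varphi(|I|),\ \max_{2\le i\le q}\Lambda_i(t)\min_{1\le\ell\le i}\varphi(T_\ell(I))\Big\}.$$

A plan is *funded* if $\operatorname{osc}(I)^2\lesssim S(t,t')$ for all $t,t'$. We join funded plans by the following observation.

**(G)** Let $\mathcal X$ be a funded part of a plan, with only parties $1,\dots,i$ active. Suppose that $t\in\mathcal X$, or that $\Lambda_2(t),\dots,\Lambda_i(t)$ are at least their values at the ends of $\mathcal X$. Then $\operatorname{osc}(I\cap\mathcal X)^2\lesssim S(t,t')$.

Indeed, if $t_0,t_1$ are the ends of $I\cap\mathcal X$ with $t_0$ nearer to $t$, then $S(t_0,t_1)\le S(t,t')$. Oscillation is subadditive, so (G) can be summed over a bounded number of parts.

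A *$(j,T)$-loop* is a funded plan of length $\lesssim T$ with these properties:

- Only parties $1,\dots,j$ are active, each for time at least $T$.
- The *inner* loads $\lambda_2,\dots,\lambda_j$ end at their initial values and never exceed the initial value of $\lambda_j$.
- The levels $\Lambda_2,\dots,\Lambda_j$ never fall below their initial values.

The remaining loads are *outer*. For $s\ge1$ put $a_i(s)=s^{u_i-1}$ and $N_i(s)=s^{u_i}$.

**Lemma 5.** *For $1\le j\le p$ and $s\ge1$, the following $(j,T)$-loops exist.*

*(a) $\mathrm{Wait}_j(s,a,T)$, for $j\ge2$, $a_{j-1}(s)\le a\le a_j(s)$ and $T\ge N_{j-1}(s)$. Initially $\lambda_i=a_i(s)$ for $i<j$, and $\lambda_j=a$. The outer loads are arbitrary constants.*

*(b) $\mathrm{Move}_j(s,T)$, for $T\ge N_j(s)$. Initially $\lambda_i=a_i(s)$ for $i\le j$. The outer loads move monotonically along any prescribed segment of the nonnegative orthant whose length $\zeta$ in the maximum norm satisfies $\zeta^2\le a_j(s)T$. The slots, tours and inner loads do not depend on the segment.*

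*Proof.* For $\mathrm{Move}_1$, take $\lceil T\rceil$ slots of party 1 and move the loads at constant speed. Then $\operatorname{osc}(I)^2\le|I|^2/\lceil T\rceil\le\varphi(|I|)$. Write $\mathrm{Wait}_1$ for the case of constant loads. Now let $j\ge2$ and assume the lemma for smaller indices.

*Step 1: part (a) for $T=T_0:=N_{j-1}(s)$.* For $j=2$, take one tour with $r=\lceil s\rceil\ge a^2$.

For $j\ge3$, put $\varrho=u_{j-1}/u_{j-2}\ge1$ and $s'=s^\varrho$, so that $N_{j-2}(s')=T_0$. By (2),

$$a^2\le a_j(s)^2=a_{j-2}(s')T_0,\qquad a_{j-2}(s')=T_0/s'\le T_0/s=a_{j-1}(s).\tag{9}$$

Define $b_i=a_i(s')$ for $i\le j-2$, $b_{j-1}=a_{j-1}(s)$ and $b_j=a$. This sequence is nondecreasing. We claim that

$$b_{i+1}^2\le a_i(s)T_0\qquad(1\le i\le j-1).\tag{10}$$

For $i=j-1$ this follows from (9). For $i=j-2$, multiply $b_{j-1}\le\sqrt s\,a_{j-2}(s)$, which follows from (3), by $b_{j-1}=T_0/s$. For $i\le j-3$, (3) shows that the exponent of $s$ in $b_{i+1}^2/a_i(s)$ is at most

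$$(2\varrho-1)(u_{j-2}-1)+\tfrac12=u_{j-1}+(u_{j-1}-u_{j-2})+\tfrac32-2\varrho\le u_{j-1}.$$

This proves (10). The plan has the following phases.

1. For $i=j-2,j-3,\dots,2$, raise $\lambda_i$ to $b_i$ by $\mathrm{Move}_{i-1}(s,T_0)$.
2. Run $\mathrm{Wait}_1$ for $\lceil T_0\rceil$ slots, and then $\mathrm{Wait}_i(s',b_i,T_0)$ for $i=2,\dots,j-1$.
3. Using $\mathrm{Move}_{j-2}(s',T_0)$ twice, first raise $\lambda_{j-1}$ to $a$ and then lower $\lambda_j$ to $0$.
4. Make party $j$ active for $\lceil T_0\rceil$ slots, with constant loads.
5. Repeat the parts of phases 1–3 in the opposite order, undoing each change of load.

All parts exist by (9), (10) and induction. There are $O(j)$ of them, each of length $\lesssim T_0$. Throughout, the inner loads are at most $a$, we have $\Lambda_j\ge a$, and $\Lambda_i\ge a_i(s)$ for $i<j$. Each of the parties $1,\dots,j$ is active for time at least $T_0$.

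It remains to show that the plan is funded. Call phase 1 and its mirror image the *margins*, and the rest the *middle*. Observation (G) covers each part in a margin, for every $t$. In the middle, $\Lambda_i\ge b_i$ for $i<j$. So (G) also covers the middle parts when $t$ lies in the middle, while phase 4 has no oscillation.

Finally, let $t$ lie in a margin. Let $i$ be the largest index for which $I$ contains the whole part $\mathrm{Wait}_i$ of phase 2, or of its mirror image, on the side of $t$. If there is no such index, the loads are constant on the intersection of $I$ with the middle. Otherwise their oscillation there is at most $b_{i+1}$. By (10), $S(t,t')\ge a_i(s)T_0\ge b_{i+1}^2$, as required.

*Step 2: part (a) in general.* Repeat the plan of Step 1 $\lceil T/T_0\rceil$ times. If $I$ contains no full copy, use (G). Otherwise $\operatorname{osc}(I)^2\le a^2\le aT_0\le S(t,t')$, because $a_j(s)\le T_0$ by (3).

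*Step 3: part (b).* Let $k=\lceil T/T_0\rceil$. Since $T\ge N_j(s)=s\,a_j(s)$,

$$(\zeta/k)^2\le a_j(s)T_0^2/T\le T_0^2/s=a_{j-1}(s)T_0.$$

Use $k$ blocks. Each consists of $\mathrm{Move}_{j-1}(s,T_0)$, which traverses the next $k$-th of the segment with $\lambda_j$ fixed, followed by $\mathrm{Wait}_j(s,a_j(s),T_0)$. If $I$ contains no full block, use (G). If it contains exactly $k'\ge1$ full blocks, then

$$\operatorname{osc}(I)^2\le a_j(s)^2+(3k'\zeta/k)^2\le a_j(s)T_0+9k'\zeta^2/k\le10\,a_j(s)k'T_0\le10\,S(t,t').\qquad∎$$

### B.2 The Trajectory

We choose a small constant $\varepsilon>0$, then a large constant $A$, and then let the integer $n$ be large. Put $\alpha=\alpha_p$, $s=n^{1/u_p}$ and $G=\sqrt{a_p(s)n}=n^{(1+\alpha)/2}$.

**The schedule.** A *round* consists of $n$ slots of party $q-1$, one $\mathrm{Move}_p(s,n)$, $n$ slots of party $q$, and another $\mathrm{Move}_p(s,n)$. Loads change only during the two moves. The length $W$ of a round satisfies $n\le W\le C_0n$, with $C_0$ depending only on $q$.

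The first slots of the second and third stages of a tour are called *swaps*. A swap $v$ belongs to the party active in it. Let $c_v$ and $r_v\ge c_v^2$ be the values of $\lambda_2$ and $r$ in its tour. Over one round, $\sum c_v^2\le W$. Define

$$m=\lceil\log_2(2W)\rceil+1,\qquad\rho=\frac{4\pi mA+3}\varepsilon,\qquad Q=\rho^2W+\frac1{2\varepsilon}\sum_{v\text{ in a round}}c_v^2.$$

Thus $Q$ is of order $n\log^2n$. Assume that

$$\mu\rho^2W\le1,\tag{11}$$

and set

$$\nu=32\mu,\quad F_0=\frac{G^2}{2\nu},\quad M=\Big\lfloor\frac{F_0}{2Q}\Big\rfloor,\quad y_k=\sqrt{2(F_0-kQ)/\nu},\quad G_k=\nu y_k.$$

Then $G/2\le G_k\le G$ for $k\le M$, and $0\le y_k-y_{k+1}\le2Q/G$ for $k<M$.

We use rounds $k=0,\dots,M-1$. In round $k$, the two moves take $(\lambda_{q-1},\lambda_q)$ from $(0,G_k)$ to $(G_k,0)$ and then to $(0,G_{k+1})$. By (G), $\operatorname{osc}(I)^2\lesssim S(t,t')$ whenever $I$ contains no full round.

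Split $\lambda_2=\widehat\lambda_1+\widehat\lambda_2$ as follows. The share $\widehat\lambda_1$ starts at $0$, rises linearly to $\lambda_2$ during the first swap of each tour, falls linearly to $0$ during the second, and is otherwise constant. Put $\widehat\lambda_\ell=\lambda_\ell$ for $\ell\ge3$. Outside swaps, the active party has $\widehat\lambda_\ell=0$.

**The curves.** Let $e_0,e_1,\dots$ be orthonormal; only finitely many are used. For integers $i\ge0$ and $x\in[0,1]$ put $V(i+x)=\cos(\frac\pi2x)e_i+\sin(\frac\pi2x)e_{i+1}$. This unit vector has speed $\pi/2$, and

$$1-\langle V(x),V(x')\rangle\ge\tfrac14\min\{1,|x-x'|^2\}.$$

Within one unit interval, this follows from $1-\cos(\frac\pi2x)\ge x^2$ on $[0,1]$. For adjacent intervals, the inner product is at most the cosine of $\frac\pi2$ times the larger distance to their common end. For other pairs of intervals it is zero.

With $r$ ranging over $1,2,4,\dots,2^{m-1}$, define

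$$E(x)=m^{-1/2}\bigoplus_rV(x/r),\qquad X(x)=8m^{1/2}\bigoplus_r r\,V(x/r).$$

Then $\|E\|=1$, $E$ is $2$-Lipschitz, $X$ is $4\pi m$-Lipschitz, $\|X\|=O(W\sqrt m)$ and $\langle E,X\rangle\ge0$. Moreover,

$$\langle E(x),X(x)-X(x')\rangle\ge2\sum_rr\min\{1,|x-x'|^2/r^2\}\ge\varphi(\min\{|x-x'|,2W\}).\tag{12}$$

For the last step, use $r=1$ if $|x-x'|\le1$, and otherwise the largest $r\le\min\{|x-x'|,2W\}$.

Finally, let $R=2\rho W$ and $Y(x)=\rho R\,(\cos(x/R),\sin(x/R))$. Then $\|Y'\|=\rho$ and $\|Y''\|=1/(2W)$.

**Positions, gradients and values.** Let $x=x_\ell(t)$ be the time for which party $\ell$ has been active before $t$. Its blocks of $w(t)$ and $g(t)$ have the following orthogonal components.

| Component | Position | Gradient |
|---|---|---|
| (i) | $A\,X(x)$ | $(1+\varepsilon\widehat\lambda_\ell(t))E(x)$ |
| (ii) | $Y(x)$ | $-Y'(x)$ |
| (iii), one for each swap $v$ of $\ell$ | $\xi_v=(c_v/\varepsilon)e^{-\varepsilon(x-x_v)_+}$ | $\pi_v=\varepsilon\xi_v-d_v(t)$ |
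| (iv), for $\ell\in\{q-1,q\}$ | $z_\ell(t)$ | $\lambda_\ell(t)$ |

Here $x_v$ is the value of $x_\ell$ at the start of $v$. The function $d_v$ starts at $c_v$, falls linearly to $0$ during the first half of the stage preceding $v$, and is otherwise constant. Party $\ell$ is idle throughout that stage.

The scalar $z_\ell$ moves linearly from $y_k$ to $y_{k+1}$ during the $n$ slots of $\ell$ in round $k$, and is otherwise constant. Its speed is at most $2Q/(Gn)\le1$. Only the active party's position ever changes. The values are

$$F(t)=F_0-\rho^2t-\frac\varepsilon2\sum_v\big(\xi_v(0)^2-\xi_v(t)^2\big).$$

**Lemma 6.** *For small $\varepsilon$, large $A$ and large $n$, the triples $(w(t),g(t),F(t))$ for $0\le t\le MW$, together with $(0,0,0)$, satisfy (8).*

*Proof.* Write $B=F(t')-F(t)-\langle g(t),w(t')-w(t)\rangle$.

*Case 1: $I$ contains no full round.* Then $|I|\le2W$. In this case, constants in $O(\cdot)$ may depend on $q$ and $\varepsilon$, but not on $A$ or $n$. Put

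$$\Sigma=\sum_\ell(1+\varepsilon\widehat\lambda_\ell(t))\varphi(T_\ell),\qquad\Xi=\sum_v(\xi_v(t')-\xi_v(t))^2.$$

We have $S(t,t')\le q^2\Sigma/\varepsilon$. Hence $\varphi(|I|)$ and $\operatorname{osc}^2$ are both $O(\Sigma)$. The contributions to $B$ are as follows.

- Component (i) contributes at least $A\Sigma$, by (12).
- Component (ii), with the term $-\rho^2t$ of $F$, contributes $\pm\rho^2(T_\ell-R\sin(T_\ell/R))$ for party $\ell$. Its absolute value is at most $T_\ell^3/(24W^2)\le\varphi(T_\ell)$.
- Component (iii), with the last term of $F$, contributes $\frac\varepsilon2\Xi+\sum_vd_v(t)(\xi_v(t')-\xi_v(t))$. Each summand is at least $-r_v/\varepsilon$. It is nonzero only if $I$ contains the second half of the stage preceding $v$. These half-stages are disjoint and have lengths $r_v\ge1$, so the sum is at least $-\varphi(|I|)/\varepsilon$.
- Component (iv) contributes at least $-\lambda_\ell(t)T_\ell$ for party $\ell$. If $T_\ell\ge1$, then $\lambda_\ell(t)T_\ell\le\Sigma/\varepsilon$. If $0<T_\ell<1$, then $\lambda_\ell$ vanishes somewhere in $I$, so $\lambda_\ell(t)T_\ell\le\operatorname{osc}^2+T_\ell^2=O(\Sigma)$.

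Therefore

$$B\ge A\Sigma+\tfrac\varepsilon2\Xi-O(\Sigma).\tag{13}$$

We next claim that, for every $\ell$,

$$\max\big\{|\widehat\lambda_\ell(t')-\widehat\lambda_\ell(t)|,\ \widehat\lambda_\ell(t)\min\{1,T_\ell\}\big\}\le2\operatorname{osc}+4\sqrt\Xi.\tag{14}$$

For $\ell\ge3$ this holds because $\lambda_\ell$ vanishes while $\ell$ is active. Let $\ell\le2$. If $I$ overlaps a swap $v$ for time $l_v$, then $\xi_v$ changes by at least $c_vl_v/2$, so $c_vl_v\le2\sqrt\Xi$. If $I$ contains a whole swap, then $\lambda_2\le2\sqrt\Xi+\operatorname{osc}$ on $I$, and (14) follows.

Otherwise $I$ meets at most two swaps, and $\widehat\lambda_\ell$ oscillates on $I$ by at most $\operatorname{osc}+4\sqrt\Xi$. This bounds the first term of (14). It also bounds the second if $\ell$ is active in $I$ outside the swaps, since $\widehat\lambda_\ell$ vanishes there. In the remaining situation,

$$\widehat\lambda_\ell(t)T_\ell\le\sum_v(c_v+\operatorname{osc})\,l_v\le4\sqrt\Xi+2\operatorname{osc}.$$

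This proves (14).

By (14), gradient component (i) of party $\ell$ changes in norm by at most $2\min\{1,T_\ell\}+3\varepsilon(2\operatorname{osc}+4\sqrt\Xi)$. The squared change of (ii) is at most $\varphi(T_\ell)$ per party, and that of (iv) is at most $2\operatorname{osc}^2$. If $I$ overlaps the fall of $d_v$ for time $l\le r_v$, the squared change of $d_v$ is at most $l^2/r_v\le\varphi(l)$. As $\varphi$ is superadditive, the squared change of (iii) is at most $2\varepsilon^2\Xi+2\varphi(|I|)$. Also,

$$\|w(t')-w(t)\|^2\le\Xi+3\rho^2|I|^2\le\Xi+6\rho^2W\varphi(|I|).$$

By (11), which also implies $\mu\le\varepsilon^2$, the right side of (8) is at most $O(\Sigma)+C_1\varepsilon^2\Xi$, where $C_1$ depends only on $q$. Take $\varepsilon\le1/(2C_1)$ and then $A$ large. Now (13) gives (8).

*Case 2: $I$ contains a full round.* From here on, constants may depend on $A$. Let $t$ and $t'$ lie in rounds $k$ and $k'$.

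We have $0\le\pi_v\le\varepsilon\xi_v$, and $\pi_v(t)=0$ for swaps in later rounds. For a swap $i\ge1$ rounds before round $k$, we have $\xi_v(t)\le e^{-\varepsilon(i-1)}\xi_v(0)$. All loads are at most $G$. Summing geometric series gives

$$F(t)=\tfrac\nu2y_k^2+O(Q),\qquad\sum_v\pi_v(t)\xi_v(0)=O(W),\qquad\|g(t)\|^2=O(G^2).\tag{15}$$

Furthermore, $z_\ell(t)\in[y_{k+1},y_k]$ and $\lambda_{q-1}(t)+\lambda_q(t)\in[G_{k+1},G_k]$.

Consider $-\langle g(t),w(t')-w(t)\rangle$. Component (iv) contributes $-\nu y_k(y_{k'}-y_k)+O(Q)$. Components (ii) and (iii) contribute $O(\rho^3W)$. Component (i) is nonnegative for every party. One of the last two parties has load at least $G/4$ at time $t$ and is active for time at least $n$ in $I$. By (12) and (15),

$$B\ge16\mu(y_{k'}-y_k)^2+A\varepsilon Gn/4-O(n\log^3n).$$

Positions in (i) and (ii) have norm $O(\rho^2W)$, and $\sum_v\xi_v(0)^2\le2MQ/\varepsilon\le F_0/\varepsilon$. With (11) and (15), the right side of (8) is therefore at most $8\mu(y_{k'}-y_k)^2+O(G^2+Q)$. Since $\sqrt n\le G=o(n)$, (8) holds for large $n$.

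*Case 3: one triple is $(0,0,0)$.* The two left sides of (8) are $F(t)$ and $\langle g(t),w(t)\rangle-F(t)$. Components (i)–(iii) contribute nonnegatively to the inner product, and (iv) contributes at least $\nu y_{k+1}^2=\nu y_k^2-2Q$. So both left sides are at least $16\mu y_k^2-O(Q)$. The right side is at most $4\mu y_k^2+O(G^2+Q)$. By (11), $\mu y_k^2\ge G^2\rho^2W/4096$, which dominates the error terms. ∎

### B.3 Completing the Proof

*Proof of Theorem 2.* First take $f=\frac\mu2\|w\|^2$ and $H_t=\sigma_2I$, with $w_0\ne0$ supported on block 1. Use a schedule of period $\eta$ in which every party updates and party 1 updates once. Each period multiplies the error by $(1-h/\kappa)^2$, so at least half of it remains for $\lfloor\kappa/(4h)\rfloor$ periods. This gives the term $1/h$. It proves the theorem when $q\le3$ or when $h\eta$ is below any fixed constant.

Otherwise it suffices to obtain the second term, since we may then use the slower of the two examples. Normalize $\sigma_1=1-\varepsilon_0$ and $\sigma_2=1+\varepsilon_0$, where $\varepsilon_0=(\chi-1)/(\chi+1)$, and require $4\varepsilon\le\varepsilon_0$. Put

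$$K=\lceil1/h\rceil,\quad\gamma=1/K,\quad L=hK/\sigma_2\in[\tfrac12,2],\quad\mu=L/\kappa,\quad n=\lfloor h\eta/(2C_0)\rfloor.$$

The hypothesis on $\kappa$ gives (11). Let $w_i=w(i/K)$ for $0\le i\le MWK$. By Lemma 6, there is a function $f$ satisfying Assumption 1 with

$$f(w_i)=F(i/K),\qquad\nabla f(w_i)=g(i/K),\qquad f^*=f(0)=0.$$

We check that the $w_i$ obey (1). Let $\ell$ be active just after time $i/K$. Put $\bar g=\nabla_\ell f(w_i)$ and $e=K(w_i^\ell-w_{i+1}^\ell)-\bar g$. Let $\bar\pi$ be component (iii) of $\bar g$.

For each swap of $\ell$ that has not started, $\pi_v=0$ and $\xi_v$ is constant during this step. For every other swap of $\ell$, $\pi_v=\varepsilon\xi_v=-\dot\xi_v$. Also $\widehat\lambda_\ell\le2\|\bar\pi\|$, because $\widehat\lambda_\ell=0$ outside swaps and $\widehat\lambda_\ell\le c_v\le2\pi_v$ within a swap $v$. Bounding the four components in turn gives

$$\|e\|\le(4\pi mA+1+2\varepsilon\|\bar\pi\|)+1+\varepsilon\|\bar\pi\|+1=\varepsilon\rho+3\varepsilon\|\bar\pi\|\le4\varepsilon\|\bar g\|.$$

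The last step uses $\|\bar g\|\ge\max\{\rho,\|\bar\pi\|\}$.

If $e=0$, take $H_i=I$. Otherwise let $\mathcal R$ be a symmetric orthogonal matrix taking $\bar g/\|\bar g\|$ to $e/\|e\|$, and take $H_i=I+(\|e\|/\|\bar g\|)\mathcal R$. Then $H_i$ satisfies Assumption 2, and $w_{i+1}^\ell=w_i^\ell-\gamma H_i\bar g$.

The schedule has period $WK\le\eta$. Continue it periodically after the last round, with $H_i=I$, so that Assumption 4 holds. For all $i\le MWK$,

$$f(w_i)-f^*\ge F_0-MQ\ge F_0/2=\tfrac12(f(w_0)-f^*).$$

Finally, $WK\ge n/h$ is at least a constant times $\eta$, and $M$ is at least a constant times $G^2/(\mu Q)$, which is of order $\kappa n^\alpha/\log^2n$. This gives the second term. ∎

## Appendix C: Proof of Theorem 3

We use the notation of Appendix A. The proof of Theorem 1 used Assumption 4 only in (7). It therefore suffices to prove (7) with $\Theta=\kappa^{\beta_{q-2}}$, and with $\Theta=\vartheta$ for steady schedules. These follow from the next two lemmas.

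**Lemma 7.** *If at most $p$ parties are busy in $I$, then $\Omega(I)^2\lesssim\kappa^{\beta_p}D(I)$.*

*Proof.* Lemma 3 covers $p\le1$. Suppose that exactly $p\ge2$ parties are busy. Cut $I$ from left to right into $E$ windows complete for these parties and a possible remainder. Put $E_0=\kappa^{\beta_p-\beta_{p-1}}\ge1$.

If $E\le E_0$, induction and (4) give $\Omega^2\lesssim E_0\kappa^{\beta_{p-1}}D=\kappa^{\beta_p}D$.

Otherwise some complete window has $D(J)\le D/E_0$. Induction, Lemma 2 and the second bound of Lemma 1 give $\Omega^2\lesssim D+\kappa^{1+\beta_{p-2}}D/E_0$. By (2), the last term equals $\kappa^{\beta_p}D$. ∎

**Lemma 8.** *For a steady schedule with jitter $\vartheta$, every window satisfies $\Omega^2\lesssim\vartheta D$.*

*Proof.* Fix a finite horizon. Let $C^*$ be the least constant such that $\Omega^2\le C^*D$ on all windows within it. It is finite by (4).

Take such a window $I$, and choose $m\in I$ at random with probability proportional to the clock increment $c_{m+1}-c_m$. For a party with $n_\ell\ge1$, cut $I$ just before each of its updates other than the first. Each piece contains exactly one update of $\ell$ and lasts at most $2\vartheta p_\ell$. The window $I$ lasts at least $(n_\ell-1)p_\ell$. Hence each piece contains $m$ with probability at most $4\vartheta/n_\ell$.

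On the piece $J$ containing $m$, (5) gives $h\|g_m^\ell\|^2\le2(1+C^*)D(J)$. Therefore

$$\mathbb E\big[hn_\ell\|g_m^\ell\|^2\big]\le8\vartheta(1+C^*)D(I).$$

Average the first bound of Lemma 1, with $\mathcal P$ the set of all parties. This gives $\Omega(I)^2\lesssim\big(1+\sqrt{\vartheta(1+C^*)}\big)D(I)$. Since $I$ was arbitrary, $C^*\lesssim1+\sqrt{\vartheta(1+C^*)}$. Thus $C^*\lesssim\vartheta$, uniformly in the horizon. ∎
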